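\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathrm{T}}
\allowdisplaybreaks

\begin{document}
\title{Locally Minimum-Variance Estimation for 2-D Systems with Delays and
Energy Harvesting: A Corrected Gain and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the recursive filter of Chen and Wang for two-dimensional
systems with multi-channel delays and energy harvesting sensors. Their main
theorem gives formulas for the gain that minimizes the error covariance at each
site and for the resulting minimum. The theorem is false as printed: in a scalar
example, no estimator attains the stated minimum. A corrected theorem is proved
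for the same system and filter, with arbitrary battery capacities and any number
of channels. As in the original argument, the harvested energy is independent of
the plant, and the earlier gains are held fixed. The proof splits the residual
into three terms and applies Pythagoras' theorem once. Two corrections appear,
one for the switching of the measurement noise and one for the memory of the
batteries. Finally, a necessary and sufficient condition is given for the two
printed formulas to hold together.
\end{abstract}

\begin{IEEEkeywords}
Two-dimensional system, multi-channel delay, energy harvesting, minimum-variance
gain, orthogonality principle.
\end{IEEEkeywords}

\section{Introduction}
Many processes in imaging and batch production evolve along two independent
coordinates. The model of Fornasini and Marchesini \cite{FM} is a standard
description of such two-dimensional (2-D) systems. In it, the state at a lattice
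site is generated from the states at two neighboring sites.

Linear filtering has rested on orthogonal projection since Kalman \cite{Kalman};
see \cite{CPW} for a recent short derivation of his filter. In \cite{Nahi}, the
signal was allowed to be randomly absent from the observation. Dependent
interruptions were examined in \cite{HS,Nakamori}. In \cite{DeKoning}, random
coefficients were handled by keeping their means and counting their fluctuations
as noise. For 2-D systems with degraded measurements, recursive filters were
designed in \cite{Liang,WWLY}.

Known delays can be removed by regrouping the data according to the state that
they measure, as in the reorganized innovation method of \cite{Zhang}. Energy
harvesting, studied for one-dimensional systems in \cite{Nourian,Shen}, brings a
different difficulty. Unspent energy is stored, so successive transmissions are
dependent even when the harvests are not.

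Chen and Wang \cite{CW} combined these features in a 2-D model with stochastic
nonlinearities. Their main result \cite[Theorem~1]{CW} specifies the gains and
error covariances of an $(\hbar+1)$-step filter, where $\hbar+1$ is the number
of channels. Their derivation, the only one known to us, writes out the error
dynamics of each step, proves unbiasedness by a double induction, expands the
error covariance and completes a square. The expansion loses two contributions,
and the printed statement is false. It therefore cannot be proved as it stands.
What we prove is its corrected form, for the same model and filter.

Three questions arise: 1) Which gain actually minimizes the covariance? 2) Can
it be derived for all steps by one short argument? 3) When are the printed
formulas right? {\it The answers, for harvests independent of the plant and
earlier gains held fixed, are as follows. 1) The exact gain and minimum are
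found without assuming that the transmissions are white. 2) The proof uses one
decomposition and one projection, and no lemma. 3) The printed formulas are
refuted by an example, and the cases in which both hold are characterized.} The
projection and the separation of mean from fluctuation are classical
\cite{Kalman,Nahi,DeKoning}. The model, the regrouping and the filter are those
of \cite{CW}.

Section~\ref{sec:2} describes the model. Section~\ref{sec:3} proves the
corrected theorem. Section~\ref{sec:4} examines the printed formulas, and
Section~\ref{sec:5} concludes.

{\it Notations:} $\E$ denotes expectation, $\circ$ the entrywise product and
$\delta$ the Kronecker delta. Symmetric matrices are compared in the positive
semidefinite order. For random vectors, $a\perp b$ means $\E\{ab^\T\}=0$. For
sites, $\tau\preceq t$ is the componentwise order, and $\tau\prec t$ also
excludes equality. A site $t=(l,k)$ is interior if $l,k\geq1$, and then
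$t_1=(l,k-1)$ and $t_2=(l-1,k)$. An omitted site argument is always $t$.

\section{Problem formulation}\label{sec:2}
\subsection{System setup}
Fix a horizon $(i,j)$. On the sites $(0,0)\preceq t\preceq(i,j)$, consider
\begin{align}
x(t)&=\sum_{a=1}^2\big[A_a(t_a)x(t_a)+B_a(t_a)w(t_a)+g(t_a)\big],
\label{eq:x}\\
z_{(c)}(t)&=C_{(c)}(t)x(t)+h_{(c)}(t)+v_{(c)}(t),
\end{align}
where \eqref{eq:x} applies at interior sites and $c=0,\dots,\hbar$ labels the
channels. The coefficient matrices are deterministic. The terms
$g(t)=g(x(t),\xi(t))$ and $h_{(c)}(t)=h_{(c)}(x(t),\gamma(t))$ are stochastic
nonlinearities. Write $X(t)=\E\{x(t)x^\T(t)\}$.

\begin{assumption}\label{as:1}
The boundary states are mutually uncorrelated, with known means and covariances.
\end{assumption}

\begin{assumption}\label{as:2}
The noises $w(t)$, $g(t)$, $v(t)=\mathrm{col}\{v_{(c)}(t)\}$ and
$h(t)=\mathrm{col}\{h_{(c)}(t)\}$ have mean zero. They are uncorrelated with one
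another, between sites, and with the boundary states. The covariances of $w$ and
$v$ are $Q\geq0$ and $\mathrm{diag}\{R_{(c)}\}>0$. Those of $g$ and $h$ are
\[
\sum_{\mu=1}^r\Delta_{g,\mu}\mathrm{tr}\{X\Sigma_{g,\mu}\},\qquad
\sum_{\mu=1}^r\Delta_{h,\mu}\mathrm{tr}\{X\Sigma_{h,\mu}\},
\]
with known matrices $\Delta$ and $\Sigma$.
\end{assumption}

\begin{remark}
These are the second-order properties that \cite{CW} draws from its Assumptions
1--3. Gaussianity will not be needed.
\end{remark}

\subsection{Energy harvesting constraints}
Sensor $c$ has capacity $M_{(c)}$ and harvests i.i.d.\ nonnegative integer
amounts $\varsigma_{(c)}(t)$. Its energy level $\varpi_{(c)}$ has given boundary
values in $\{0,\dots,M_{(c)}\}$. With the activation indicator
$\lambda_{(c)}=\mathbf 1_{\{\varpi_{(c)}>0\}}$, the level obeys
\begin{equation}\label{eq:battery}
\varpi_{(c)}(t)=\min\Big\{M_{(c)},
\sum_{a=1}^2(\varpi_{(c)}-\lambda_{(c)}+\varsigma_{(c)})(t_a)\Big\}.
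\end{equation}
The channels have known delays $(0,0)=d_0\prec d_1\prec\dots\prec d_\hbar$. At
the site $t+d_c$, the filter receives $\lambda_{(c)}(t+d_c)z_{(c)}(t)$.

\begin{assumption}\label{as:3}
The family of harvests is independent of the plant, that is, of the family of
boundary states and noises.
\end{assumption}

\begin{remark}
Assumption~\ref{as:3} is used tacitly in \cite{CW} whenever an expectation is
factored into an activation part and a plant part. It does not make the
activations independent of one another.
\end{remark}

\section{The main results}\label{sec:3}
\subsection{Observation reconstruction}
At an interior site $t$, stack the channels with $t+d_c\preceq(i,j)$. Omit any
channel whose activation probability is zero, since it delivers zero almost
surely. Let $z$, $C$ and $\eta$ be the stacks of $z_{(c)}$, $C_{(c)}$ and
$v_{(c)}+h_{(c)}$. The received measurement of $x(t)$ is
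\begin{equation}\label{eq:y}
y=\Lambda z,\qquad z=Cx+\eta,
\end{equation}
where $\Lambda=\mathrm{diag}\{\lambda_{(c)}(t+d_c)I\}$. Put
\[
\varrho=\E\{\Lambda\}=\mathrm{diag}\{\rho_cI\}>0,\qquad
W=\E\{\eta\eta^\T\}.
\]
Thus $W=R+H>0$, where $R$ and $H$ are the covariances of the stacked $v_{(c)}$
and $h_{(c)}$. Let $\Gamma(\tau,t)$ be the cross-covariance of the diagonals of
$\Lambda(\tau)$ and $\Lambda(t)$, regarded as vectors, and let
$\tilde\varrho=\Gamma(t,t)$.

\subsection{Filter development}
Set $\hat x_u=\E\{x\}$ on the boundary. At interior sites, set
\begin{subequations}\label{eq:filter}
\begin{align}
\hat x_p(t)&=A_1(t_1)\hat x_u(t_1)+A_2(t_2)\hat x_u(t_2),\\
\hat x_u&=\hat x_p+K\nu,\qquad \nu=y-\varrho C\hat x_p,
\end{align}
\end{subequations}
with deterministic gains $K(t)$. If the stack is empty, then
$\hat x_u=\hat x_p$.

\begin{remark}
The sites at which exactly the channels $0,\dots,s$ satisfy
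$t+d_c\preceq(i,j)$ form the region $\mathcal N_{\hbar-s}$ of \cite{CW}. Each
step of the filter in \cite{CW} runs over one region and starts from the values
of the preceding step. Hence \eqref{eq:filter} is the entire $(\hbar+1)$-step
filter.
\end{remark}

Let $\Xi_p$ and $\Xi_u$ be the second moments of the errors
$\tilde x_p=x-\hat x_p$ and $\tilde x_u=x-\hat x_u$. As in \cite{CW}, the design
problem is local: $K(t)$ is to minimize $\Xi_u(t)$, given the gains at the sites
$\tau\prec t$. Theorem~1 of \cite{CW} asserts that the minimizer and the minimum
are
\begin{equation}\label{eq:printed}
K_0=\Xi_pC^\T\varrho\bar R^{-1},\qquad
\Xi_0=\Xi_p-K_0\varrho C\Xi_p,
\end{equation}
where
\begin{equation}\label{eq:Rbar}
\bar R=\varrho(C\Xi_pC^\T+W)\varrho+\tilde\varrho\circ(CXC^\T).
\end{equation}
The correct answer involves one further moment. Define
\begin{equation}\label{eq:S}
\varepsilon=(\Lambda-\varrho)z,\qquad S=\E\{\tilde x_p\varepsilon^\T\}.
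\end{equation}

\subsection{Calculation of the moments}
The following lemma explains how to evaluate the moments that enter the gain. It
is not used in the proof of Theorem~\ref{th:1}.

\begin{lemma}\label{lem:1}
Under Assumptions \ref{as:1}--\ref{as:3}, the matrices $X(t)$, $\Xi_p(t)$ and
$S(t)$ are given by a finite recursion in the plant parameters, the activation
moments $\varrho$ and $\Gamma$, and the gains at the sites $\tau\prec t$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:x}, $x(t)$ is a known linear combination of boundary states and of
$w(\tau),g(\tau)$ with $\tau\prec t$. Assumptions \ref{as:1} and \ref{as:2}
therefore give $X(t)$ in increasing order of $t$, and then every
$\E\{x(\tau)x^\T(t)\}$.

Let $\omega$ stack the centered boundary states and all the vectors
$w,g,\eta,\varepsilon$, and let $\Pi=\E\{\omega\omega^\T\}$. The blocks of $\Pi$
not involving $\varepsilon$ are now known. By Assumption~\ref{as:3}, each
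$\varepsilon$ is orthogonal to the plant variables, and
\begin{multline*}
\E\{\varepsilon(\tau)\varepsilon^\T(t)\}=\Gamma(\tau,t)\circ{}\\
\big[C(\tau)\E\{x(\tau)x^\T(t)\}C^\T(t)+\delta(\tau,t)W(t)\big].
\end{multline*}
This determines $\Pi$. Subtracting \eqref{eq:filter} from \eqref{eq:x} gives
\begin{align*}
\tilde x_p(t)&=\sum_{a=1}^2(A_a\tilde x_u+B_aw+g)(t_a),\\
\tilde x_u&=(I-K\varrho C)\tilde x_p-K(\varrho\eta+\varepsilon).
\end{align*}
Run this recursion with each block of $\omega$ replaced by the matrix that
selects it. The result is a deterministic $F(t)$ with
$\tilde x_p(t)=F(t)\omega$. If $J$ selects $\varepsilon(t)$, then
$\Xi_p=F\Pi F^\T$ and $S=F\Pi J^\T$.
\end{IEEEproof}

\begin{remark}
Capping each harvest at $M_{(c)}$ leaves \eqref{eq:battery} unchanged, so
$\varrho$ and $\Gamma$ are finite sums over harvest patterns. These sums can be
very long, and no claim of numerical efficiency is made. We use the exact
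$\varrho$, as in the definition of the filter in \cite{CW}, and not the
approximation of \cite[Remark~7]{CW}.
\end{remark}

\subsection{Design of the estimation gains}
\begin{theorem}\label{th:1}
Under Assumptions \ref{as:1}--\ref{as:3}, the filter \eqref{eq:filter} is
unbiased for all deterministic gains. Fix an interior site $t$ and any gains at
the sites $\tau\prec t$, and put
\begin{align}
G&=\Xi_pC^\T\varrho+S,\label{eq:G}\\
\Omega&=\bar R+\tilde\varrho\circ W+\varrho CS+S^\T C^\T\varrho.
\label{eq:Omega}
\end{align}
Then $\Omega>0$. The unique gain minimizing $\Xi_u(t)$, both in the matrix order
and in trace, and the resulting minimum are
\begin{equation}\label{eq:main}
K_*=G\Omega^{-1},\qquad \Xi_*=\Xi_p-K_*G^\T.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Since $\E\{y\}=\varrho C\E\{x\}$, the expectation of the recursion
\eqref{eq:filter} is solved by $\E\{\hat x_p\}=\E\{\hat x_u\}=\E\{x\}$. The
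boundary values determine its solution, so the filter is unbiased.

By \eqref{eq:y} and \eqref{eq:S}, the residual is
\begin{equation}\label{eq:split}
\nu=\varrho C\tilde x_p+\varepsilon+\varrho\eta.
\end{equation}
By \eqref{eq:x} and Assumption~\ref{as:2}, $\eta(t)$ is orthogonal to constants,
to $x(t)$, and to $z(\tau)$ for $\tau\prec t$. The error $\tilde x_p$ is a
linear combination of these, with bounded coefficients independent of the plant.
Hence $\eta\perp\tilde x_p$. Since $\Lambda-\varrho$ is diagonal, centered and
independent of the plant, we also have $\eta\perp\varepsilon$ and, entry by
entry,
\[
\E\{\varepsilon\varepsilon^\T\}=\tilde\varrho\circ\E\{zz^\T\}
=\tilde\varrho\circ(CXC^\T+W).
\]
Thus \eqref{eq:split} gives $\E\{\tilde x_p\nu^\T\}=G$ and
$\E\{\nu\nu^\T\}=\Omega$. Its last term is orthogonal to the other two, so
$\Omega\geq\varrho W\varrho>0$.

Now $K_*\Omega=G$ says that $\tilde x_p-K_*\nu\perp\nu$. In particular, the
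second moment of $\tilde x_p-K_*\nu$ is $\Xi_*$. Pythagoras' theorem, applied to
$\tilde x_u=(\tilde x_p-K_*\nu)+(K_*-K)\nu$, yields
\begin{equation}\label{eq:pyth}
\Xi_u=\Xi_*+(K-K_*)\Omega(K-K_*)^\T.
\end{equation}
The last term is positive semidefinite, and its trace vanishes only for $K=K_*$.
\end{IEEEproof}

\begin{remark}
The proof treats all $\hbar+1$ steps at once. It does not use the propagation of
errors between sites, any covariance recursion, or the battery law
\eqref{eq:battery}. It therefore applies to every activation pattern that is
independent of the plant.
\end{remark}

\begin{corollary}\label{cor:1}
In Theorem~\ref{th:1}, suppose that $\Gamma(\tau,t)=0$ for all interior
$\tau\prec t$. Then $S=0$, and \eqref{eq:printed} is correct once $\bar R$ is
replaced by $\bar R+\tilde\varrho\circ W$.
\end{corollary}
\begin{IEEEproof}
The error $\tilde x_p$ is a deterministic affine function of $x(t)$ and of the
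$y(\tau)$ with $\tau\prec t$. By Assumption~\ref{as:3}, $\varepsilon$ is
orthogonal to constants and to $x(t)$, and
\begin{equation}\label{eq:cross}
\E\{y(\tau)\varepsilon^\T(t)\}=\Gamma(\tau,t)\circ\E\{z(\tau)z^\T(t)\},
\end{equation}
which vanishes by hypothesis.
\end{IEEEproof}

\begin{remark}
Corollary~\ref{cor:1} covers sensors of capacity one that harvest independently
of one another. For them, \eqref{eq:battery} becomes
$\varpi_{(c)}(t)=\min\{1,\varsigma_{(c)}(t_1)+\varsigma_{(c)}(t_2)\}$, and
distinct comparable sites use disjoint harvests.
\end{remark}

\section{Performance analysis}\label{sec:4}
Formula \eqref{eq:printed} differs from \eqref{eq:main} in two ways. It assigns
to the transmitted noise $\Lambda\eta$ the covariance $\varrho W\varrho$,
whereas the true covariance is $\varrho W\varrho+\tilde\varrho\circ W$. It also
omits $S$. We first show that both corrections occur, and then determine when
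they can be ignored.

\subsection{Counterexample to the printed formulas}
Take a scalar system with $\hbar=1$, $d_1=(1,1)$ and
\begin{gather*}
A_1=B_1=C_{(c)}=Q=R_{(c)}=1,\\
A_2=B_2=0,\qquad g=h_{(c)}=0.
\end{gather*}
Let the boundary states be zero and the noises independent and Gaussian. The
batteries have capacity $2$ and are empty on the boundary. The harvests are
independent of one another and of the plant, and are uniform on $\{0,1\}$. This
system satisfies the assumptions of \cite{CW}. For the horizons $(1,1)$ and
$(1,2)$, channel $1$ measures only boundary states and carries no information.

First let $t=(i,j)=(1,1)$. Then $x=w(1,0)$ and $\hat x_p=0$, so
$\Xi_p=X=W=1$ and $S=0$. The battery is empty exactly when two harvests both
vanish, so $\varrho=3/4$ and $\tilde\varrho=3/16$. Hence $\bar R=21/16$,
$\Omega=3/2$, and
\[
K_0=\Xi_0=\frac47,\qquad K_*=\frac12,\qquad \Xi_*=\frac58.
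\]
The value $4/7$ can be refuted without Theorem~\ref{th:1}. Given all the
received data and the activations, the conditional variance of $x$ is $1/2$ if
sensor $0$ transmits and $1$ otherwise. Every estimator, linear or not,
therefore has mean square error at least
\[
\frac34\cdot\frac12+\frac14\cdot1=\frac58>\frac47.
\]
By \eqref{eq:pyth}, the actual error variance of the gain $K_0$ is $31/49$.

Next let $t=(i,j)=(1,2)$ and $\tau=(1,1)$, with $K(\tau)=1/2$. The battery of
sensor $0$ is empty at $t$ exactly when its level at $\tau$ is at most one and
two new harvests vanish. This has probability $3/16$. It is empty at both sites
with probability $1/16$. Thus
\[
\Gamma(\tau,t)=\frac1{16}-\frac14\cdot\frac3{16}=\frac1{64}.
\]
Here $\hat x_p(t)=y(\tau)/2$ and $\E\{z(\tau)z(t)\}=1$. Identity
\eqref{eq:cross}, which needs only Assumption~\ref{as:3}, gives
$S(t)=-1/128\neq0$.

\subsection{Range of validity of the printed formulas}
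\begin{theorem}\label{th:2}
In the setting of Theorem~\ref{th:1}, evaluate \eqref{eq:printed} with the true
$\Xi_p$ and $X$. The equalities $K_0=K_*$ and $\Xi_0=\Xi_*$ hold together if and
only if
\begin{itemize}
\item[1)] the block column of $K_0$ vanishes for every channel with $\rho_c<1$;
and
\item[2)] $S=0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Put $D=\tilde\varrho\circ W$. If $K_0=K_*$, then $\Xi_*=\Xi_0-K_0S^\T$.
Substituting $K_0\bar R=\Xi_pC^\T\varrho$ into $K_0\Omega=G$, we see that the
two equalities together are equivalent to
\begin{equation}\label{eq:iff}
K_0S^\T=0,\qquad K_0D=(I-K_0\varrho C)S.
\end{equation}
The rows of $D$ belonging to channels with $\rho_c=1$ vanish. Hence 1) implies
$K_0D=0$, and 1) and 2) imply \eqref{eq:iff}.

Conversely, assume \eqref{eq:iff}. Multiplying its second equation on the right
by $K_0^\T$ gives $K_0DK_0^\T=0$. An entrywise product of positive semidefinite
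matrices is positive semidefinite, so
\[
D\geq\tilde\varrho\circ R=\mathrm{diag}\{\rho_c(1-\rho_c)R_{(c)}\}.
\]
This proves 1), and therefore $(I-K_0\varrho C)S=0$. By \eqref{eq:Rbar},
$\bar R-\varrho C\Xi_pC^\T\varrho\geq\varrho W\varrho>0$. Consequently
\begin{align*}
\det(I-K_0\varrho C)&=\det(I-\varrho CK_0)\\
&=\det(\bar R-\varrho C\Xi_pC^\T\varrho)/\det\bar R>0,
\end{align*}
and 2) follows.
\end{IEEEproof}

\begin{remark}
The printed conclusion thus fails at every site where its gain uses a channel
whose activation is random. It holds when $\Lambda(t)$ is deterministic, since
then $\varrho=I$ and $\varepsilon=0$. Wherever it holds, it is a special case of
Theorem~\ref{th:1}.
\end{remark}

\section{Conclusion}\label{sec:5}
The main theorem of \cite{CW} is false as printed. For the same model and
filter, with harvests independent of the plant, the locally optimal gain and its
covariance follow from the decomposition \eqref{eq:split} and one orthogonal
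projection. The cases in which both printed formulas survive have been
determined. The boundedness and monotonicity statements of \cite{CW} have not
been examined. Two topics are left for further study: 1) efficient evaluation of
the activation moments on long horizons, and 2) joint optimization of the gains
at different sites.

\end{document}
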